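# A Short Proof of the 35/44-approximation for Asymmetric Maximum TSP with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Kowalik and Mucha (Algorithmica 59, 240–255, 2011) proved that the asymmetric maximum traveling salesman problem, with nonnegative weights obeying the triangle inequality, has a deterministic polynomial-time 35/44-approximation. We give a short, self-contained proof of their theorem. One averaging argument and one exchange of two edges replace their case analysis. The pair of cycle covers from which the algorithm starts is obtained by a single flow computation from a linear program.

**Keywords** Maximum traveling salesman problem · Directed graphs · Triangle inequality · Cycle cover · Approximation algorithm

## 1 Introduction

An instance of the asymmetric maximum traveling salesman problem is a complete directed graph with nonnegative arc weights. The goal is a *tour*, that is, a directed Hamiltonian cycle, of largest weight. We study the case in which the weights obey the triangle inequality, known as *semimetric max-TSP*. (For general weights see [5, 9, 10].)

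Kostochka and Serdyukov [6] obtained the ratio $\frac34$ for this problem by patching a heaviest cycle cover into a tour. Kaplan, Lewenstein, Shafrir and Sviridenko [5] reached $\frac{10}{13}$ using two cycle covers without a common 2-cycle. This was raised to $\frac{27}{35}$ by Chen and Nagoya [3], to $\frac{31}{40}$ by Bläser, Ram and Sviridenko [2], and to $\frac{35}{44}$ by Kowalik and Mucha [7]. Paluch [9] lists the last ratio as the best known, and we are aware of no later improvement or simplification.

The algorithm of [7] returns the best of four tours. Two come from patching the two covers. The other two are the orientations of an undirected Hamiltonian cycle, and the difficulty lies in building that cycle. In [7] it is grown from paths, and no step may close a path too early. This leads to plane spanning paths, edge colorings, separate lemmas for 3-, 4- and 5-cycles and for the last cycle processed, and a case analysis on the numbers of loose ends and of short cycles.

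We prove the same ratio by *closing the cycle first and improving it afterwards*. Joining the paths at random takes care of all cycles of length at least 4 at once. The 3-cycles are then improved by exchanges inside a cycle that is already Hamiltonian, where two of the three possible reconnections are always legal. We also give a short proof of the theorem of Kaplan et al. on pairs of covers, which [7] uses without proof. The only outside tools are linear programming, integrality of flows and König's edge-coloring theorem [11], and the method of conditional expectations [1].

The four-tour scheme is due to [5]. The notion of a loose end and the two estimates for a 3-cycle (the constants $\frac12$ and $\frac34$ in Lemmas 3.1 and 4.2) come from [7]. Joining paths at random under the triangle inequality is an idea familiar from Hassin and Rubinstein [4], and our exchange is the usual 2-opt move. What we add is the order of the steps, the bound in Lemma 4.1, and the rule for sharing edges in Theorem 4.3.

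**Overview of the Paper** Section 2 proves the two results we need from [5, 6]. Section 3 builds a family of paths and outlines the algorithm. Section 4 turns the paths into a heavy Hamiltonian cycle and derives the ratio $\frac{35}{44}$.

## 2 Preliminaries

Let $V$ be the vertex set and assume $|V|\ge3$, since smaller instances are trivial. The weights $w$ are nonnegative rationals. We put $w(v,v)=0$, so that $w(u,v)\le w(u,z)+w(z,v)$ holds for all $u,v,z$, distinct or not. OPT is the largest weight of a tour. A *cycle cover* is a family of vertex-disjoint directed cycles, each of length at least 2, that covers $V$. We call a 3-cycle a *triangle*, and a cycle of length at least 4 *long*.

*Arcs* are directed and *edges* are undirected. The edge $uv$ has weight
$$d(u,v)=w(u,v)+w(v,u).$$
The function $d$ is symmetric and obeys the triangle inequality. The two orientations of an undirected Hamiltonian cycle $H$ are tours of total weight $d(H)$.

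Let $C$ be a directed cycle and $z$ any vertex, possibly on $C$. Summing $w(u,v)\le w(u,z)+w(z,v)$ over the arcs $(u,v)$ of $C$ gives
$$\sum_{v\in C}d(v,z)\ \ge\ w(C).\tag{1}$$
If $C$ is a triangle with vertices $a,b,c$, listed in any order, its *sides* are the edges $ab,bc,ca$. Taking $z=b$ in (1) shows that any two sides together weigh at least $w(C)$:
$$d(a,b)+d(b,c)\ \ge\ w(C).\tag{2}$$

### 2.1 The Patching of Kostochka and Serdyukov

**Theorem 2.1** ([6]; in this form, [5]) *From a cycle cover $C_1,\dots,C_r$ one can compute in polynomial time a tour of weight at least $\sum_{i=1}^r\bigl(1-\frac1{2|C_i|}\bigr)w(C_i)$.*

*Proof* We may assume $r\ge2$. From each $C_i$ independently, delete a uniformly random arc $(t_i,s_i)$. This leaves a path from $s_i$ to $t_i$ and loses $w(C_i)/|C_i|$ in expectation. Toss a fair coin and add either all arcs $(t_i,s_{i+1})$ or all arcs $(t_{i+1},s_i)$, with indices modulo $r$. Both choices give a tour. Each of $s_i$ and $t_i$ is uniform on $C_i$, so by (1)
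$$\mathbb E\bigl[w(t_i,s_{i+1})+w(t_{i+1},s_i)\bigr]=\frac1{|C_i|\,|C_{i+1}|}\sum_{z\in C_{i+1}}\sum_{v\in C_i}d(v,z)\ \ge\ \frac{w(C_i)}{|C_i|}.$$
Thus the added arcs recover at least half of the expected loss. The presence of any given arc in the tour depends on at most three of the random choices. Hence conditional expectations are computable in polynomial time, and we can fix the choices one by one without lowering the expected weight. □

### 2.2 The Two Covers of Kaplan et al.

Given cycle covers $\mathcal C_1,\mathcal C_2$, let $F$ be the multigraph on $V$ with one edge for each 2-cycle of $\mathcal C_1$ and one for each 2-cycle of $\mathcal C_2$. A 2-cycle common to both covers gives two parallel edges, which count as a cycle of $F$.

**Theorem 2.2** ([5]) *One can compute in polynomial time cycle covers $\mathcal C_1,\mathcal C_2$ such that $w(\mathcal C_1)+w(\mathcal C_2)\ge2\,\mathrm{OPT}$ and $F$ is a forest.*

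The linear program below is that of [5, 8], and the last paragraph of the proof is from [5]. In place of the rounding procedure of [5] we use the standard rounding of a matrix by a flow.

*Proof* Take a variable $x_{uv}\ge0$ for each arc, and maximize $\sum w(u,v)x_{uv}$ subject to
$$\sum_{v\ne u}x_{uv}=\sum_{v\ne u}x_{vu}=1\quad(u\in V),\qquad x_{uv}+x_{vu}\le1\quad(u\ne v).$$
Every tour is feasible, so an optimal solution $x$ has weight at least OPT. Now consider the system
$$\sum_{v\ne u}y_{uv}=\sum_{v\ne u}y_{vu}=2\quad(u\in V),\qquad 0\le y_{uv}\le\lceil2x_{uv}\rceil\quad(u\ne v).$$
This is a bipartite flow problem with integer data, and $2x$ is a solution. So we can compute an integral solution $y$ of weight at least $2\,\mathrm{OPT}$. View $y$ as a 2-regular bipartite multigraph between tails and heads. It splits into two perfect matchings, which are cycle covers $\mathcal C_1,\mathcal C_2$. If they shared a 2-cycle on $u,v$, then $y_{uv}=y_{vu}=2$. This would force $x_{uv}>\frac12$ and $x_{vu}>\frac12$, which is impossible.

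Hence $F$ is a union of two disjoint matchings, and any cycle $Z$ of $F$ alternates between them and has length at least 4. On the vertices of $Z$, the two covers consist of 2-cycles of total weight $d(Z)$. Replace these by one orientation of $Z$ in $\mathcal C_1$ and the other in $\mathcal C_2$. Doing so for every $Z$ preserves the total weight and makes $F$ a forest. □

## 3 Paths and Loose Ends

Fix covers $\mathcal C_1,\mathcal C_2$ as in Theorem 2.2. Let $W_2$, $W_3$ and $W_{4+}$ be the total weights of their 2-cycles, triangles and long cycles. A cycle that occurs in both covers is counted twice.

It is convenient to make the two covers disjoint. Replace every vertex $v$ by two *points* $(v,1)$ and $(v,2)$, and place $\mathcal C_i$ on $V\times\{i\}$. Every point then lies on exactly one cycle of the covers. Points inherit $w$ and $d$ from their vertices, so the triangle inequality, (1) and (2) still hold. The *twin edge* joining $(v,1)$ and $(v,2)$ has weight 0. If a Hamiltonian cycle on the points contains all twin edges, contracting them gives a Hamiltonian cycle on $V$ of the same weight.

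Let $P_0$ consist of all twin edges and one edge for each 2-cycle, so that $d(P_0)=W_2$. It is acyclic, because contracting the twin edges gives the forest $F$. Points of 2-cycles have degree 2 in $P_0$, and all other points have degree 1. So $P_0$ is a family of disjoint paths covering all points, and its ends are exactly the points of the triangles and long cycles.

**Algorithm 1**

1. Start from $P_0$. For each triangle in turn, add its heaviest side that closes no cycle. Call the result $P$.
2. Join the paths of $P$ into a Hamiltonian cycle, using Lemma 4.1.
3. Award each joining edge to one of its ends, as in the proof of Theorem 4.3. Apply Lemma 4.2 to every triangle that receives an edge.
4. Contract the twin edges.

**Lemma 3.1** *Step 1 adds to each triangle $C$ a side of weight at least $\frac12w(C)$, and $P$ is a family of disjoint paths.*

*Proof* The triangles are disjoint, so when the turn of $C$ comes, its three points are still ends of paths. At most one side joins the two ends of a single path. Either of the other two sides merges two paths, and by (2) one of them weighs at least $\frac12w(C)$. □

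The point of a triangle not covered by its chosen side is its *loose end*. The set $S$ of ends of $P$ consists of the loose ends together with the set $L$ of all points of long cycles.

## 4 Closing the Paths and 35/44-approximation

A *closing* of $P$ is a perfect matching $M$ on $S$ such that $P\cup M$ is a Hamiltonian cycle on the points. We call its edges *links*, and write $M(v)$ for the point linked to $v$.

### 4.1 Long Cycles

**Lemma 4.1** *One can compute in polynomial time a closing $M$ with $\sum_{v\in L}d(v,M(v))\ge W_{4+}$.*

*Proof* If $L$ is empty, any closing will do. Otherwise $m=|S|\ge4$. For $v\in S$, let $v^*$ be the other end of the path that ends at $v$. Choose a closing $M$ uniformly at random. Permuting or reversing the other paths shows that $M(v)$ is uniform on the $m-2$ points of $S\setminus\{v,v^*\}$.

Let $(u,v)$ be an arc of a long cycle. Since $w(u,u)=w(v,v)=0$ and $w\ge0$,
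$$
\begin{aligned}
\mathbb E\bigl[w(u,M(u))+w(M(v),v)\bigr]
&=\frac1{m-2}\Bigl(\sum_{z\in S\setminus\{u^*\}}w(u,z)+\sum_{z\in S\setminus\{v^*\}}w(z,v)\Bigr)\\
&\ge\frac1{m-2}\sum_{z\in S\setminus\{u^*,v^*\}}\bigl(w(u,z)+w(z,v)\bigr)\ \ge\ w(u,v).
\end{aligned}
$$
Sum this over all arcs of long cycles. Each point of $L$ occurs once as a tail and once as a head, so $\mathbb E\sum_{v\in L}d(v,M(v))\ge W_{4+}$.

To remove the randomness, note that this quantity is a sum of contributions of single links. Given some of the links, the others form a uniformly random closing of the merged paths. If $m'\ge4$ ends remain, two ends of different paths are linked with probability $1/(m'-2)$. If two ends remain, the last link is forced. Conditional expectations are therefore explicit, and we can fix the links one by one. □

### 4.2 Triangles

**Lemma 4.2** *Let a Hamiltonian cycle on the points contain a side of a triangle $C$ and an edge from the third point of $C$ to a point $z\notin C$. These two edges can be replaced by two edges of total weight at least $\frac34w(C)$ so that the result is again a Hamiltonian cycle.*

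*Proof* Deleting the two edges leaves two paths, whose four ends are $z$ and the points of $C$. Of the three perfect matchings on these ends, one closes each path on itself and the other two give Hamiltonian cycles. Each matching contains exactly one side of $C$, and any two sides meet. So we can name the points of $C$ so that the two good matchings are $\{ab,cz\}$ and $\{bc,az\}$. Their total weight is
$$d(a,b)+d(b,c)+d(c,z)+d(z,a)\ \ge\ d(a,b)+d(b,c)+d(c,a)\ \ge\ \tfrac32w(C),$$
where the last step adds up (2) for the three pairs of sides. Take the heavier matching. □

### 4.3 Combining the Bounds

Both ends of a link may have a use for it. We give it to the end that gains more, which keeps at least half of the total gain.

**Theorem 4.3** *Given covers as in Theorem 2.2, one can compute in polynomial time an undirected Hamiltonian cycle $H$ on $V$ with*
$$d(H)\ \ge\ W_2+\tfrac58W_3+\tfrac12W_{4+}.$$

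*Proof* Let $M$ be the closing from Lemma 4.1. Each point of $S$ makes a *bid* for its link:

- a point $v\in L$ bids $d(v,M(v))$;
- the loose end of a triangle $C$ bids $\frac14w(C)$.

The bids add up to at least $\frac14W_3+W_{4+}$. Award each link to its end with the higher bid, breaking ties arbitrarily. The winning bids then add up to at least $\frac18W_3+\frac12W_{4+}$.

Start from the Hamiltonian cycle $P\cup M$. Whenever the loose end of a triangle has won its link, apply Lemma 4.2 to that link and the triangle's chosen side. Each triangle has one link and each link has one winner, so the pairs of edges to be replaced are disjoint. The replacements can thus be made one after another. None of them removes an edge of $P_0$.

The final cycle consists of the following disjoint sets of edges.

- The edges of $P_0$, of weight $W_2$.
- For each triangle $C$ that lost, its chosen side, of weight at least $\frac12w(C)$ by Lemma 3.1.
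- For each triangle $C$ that won, two edges of total weight at least $\frac34w(C)$, which is $\frac12w(C)$ plus the winning bid.
- For each winner in $L$, its link, whose weight is the winning bid.

Its weight is therefore at least $W_2+\frac12W_3+\bigl(\frac18W_3+\frac12W_{4+}\bigr)$. Contracting the twin edges gives $H$. □

**Theorem 4.4** ([7]) *Asymmetric max-TSP with nonnegative weights obeying the triangle inequality has a deterministic polynomial-time $\frac{35}{44}$-approximation algorithm.*

*Proof* Compute $\mathcal C_1,\mathcal C_2$ by Theorem 2.2, and patch them into tours $T_1,T_2$ by Theorem 2.1. Let $T_3,T_4$ be the two orientations of the cycle $H$ from Theorem 4.3. Then
$$
\begin{aligned}
w(T_1)+w(T_2)&\ \ge\ \tfrac34W_2+\tfrac56W_3+\tfrac78W_{4+},\\
w(T_3)+w(T_4)&\ \ge\ W_2+\tfrac58W_3+\tfrac12W_{4+}.
\end{aligned}
$$
Return the heaviest of the four tours, $T$. Nine times the first inequality plus twice the second gives
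$$22\,w(T)\ \ge\ \tfrac{35}4W_2+\tfrac{35}4W_3+\tfrac{71}8W_{4+}\ \ge\ \tfrac{35}4\,(W_2+W_3+W_{4+})\ \ge\ \tfrac{35}2\,\mathrm{OPT}.$$
Hence $w(T)\ge\frac{35}{44}\,\mathrm{OPT}$. □
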